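# The critical input partiality is the threshold for global synchronization of a partially driven recurrent neural network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent neural network can serve as a reservoir only if its input erases its initial state. For a random network in which a fraction $p$ of the neurons is driven, Takasu and Aoyagi found that the mean-field conditional Lyapunov exponent under infinitely strong input, $\lambda_\infty$, changes sign at a critical fraction $p_c$. Their calculation concerns infinitesimal perturbations of a typical trajectory of an infinite network. We prove that the same threshold governs all trajectories of the finite, noiseless network. If $p>p_c$, then with probability tending to one as the network grows, every sufficiently strong input sequence contracts every pair of initial states, for all time, at a rate arbitrarily close to $\lambda_\infty$. No input achieves a better rate with constants independent of the network size. If $p<p_c$ and the weights are Gaussian, the echo state property fails for constant input of any given amplitude. The contraction theorem holds for general sigmoids and for a class of weight distributions that includes sparse Gaussian and uniform weights.

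## I. Introduction

In reservoir computing, a fixed recurrent neural network (RNN) transforms an input stream, and only a readout is trained. The readout is reliable if the state of the network is eventually determined by the input alone. This requirement is the echo state property (ESP) [1]. It is global, since it concerns every initial state.

Strongly coupled random RNNs are chaotic in the absence of input [2], and their response to input is usually assessed through a local quantity, the maximum conditional Lyapunov exponent (MCLE). Mean-field theory predicts that strong input makes the MCLE negative [3–5]. For autonomous networks, the theory has recently been extended to the whole Lyapunov spectrum [6].

Takasu and Aoyagi [7] considered networks in which only a fraction $p$ of the neurons is driven. They computed the limit $\lambda_\infty$ of the mean-field MCLE under infinite amplification and found it to be negative exactly when $p$ exceeds a critical partiality $p_c$. They left two points open. The first is which inputs the calculation applies to. The second is whether a negative MCLE yields the ESP, as it did in their simulations.

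Existing methods do not settle the second point. Rigorous mean-field limits such as [8] treat bounded time intervals and initial states independent of the weights. Exceptional trajectories are a real possibility: in related models, unstable equilibria survive inside the non-chaotic phase [9]. The standard sufficient conditions for the ESP require a small matrix norm [1], or an input that saturates every neuron [10, 11]. Partial input cannot saturate every neuron. At gain $1.5$, for example, the norm condition on the undriven subnetwork needs $p>0.889$, and that subnetwork is linearly unstable at rest for all $p<0.555$, whereas $p_c\approx0.074$.

In this work, we prove global exponential contraction for every $p>p_c$, and we show that both the threshold and the rate $\lambda_\infty$ are sharp (Theorem 1, Sec. IV). An initial state adapted to the weights can displace the recurrent field from its Gaussian mean-field form. We derive inequalities that bound this displacement on all trajectories at once. We then find a Lyapunov function for these inequalities that contracts by the factor $e^{2\lambda_\infty}$ at each step.

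## II. Network model

The state $x(t)\in\mathbb R^N$ evolves according to
$$x(t+1)=J\phi(x(t))+u\,s(t).\tag{1}$$
The input $s(t)$ is an arbitrary real sequence. The weights $u_i$ are independent standard normal variables for the $\lfloor pN\rfloor$ driven neurons and vanish for the undriven ones. Unless stated otherwise, $0<p<1$.

We write $J=GW$, with $G>1$ and $W$ independent of $u$. The variables $\sqrt N W_{ij}$ are i.i.d. with mean zero and variance one, and each is the image of a standard normal variable under a fixed Lipschitz map. This covers Gaussian and uniform weights. It also covers the weights of Ref. [7], which are $\mathcal N(0,g^2/N)$ with probability $\alpha$ and zero otherwise. In that case $G^2=\alpha g^2$, and the increasing transport map is continuous and piecewise $C^1$, with derivative tending to $\alpha^{-1/2}$ at infinity.

The activation $\phi$ is odd and $C^2$, with $\phi'(0)=1$ and $\phi(\infty)=1$. Its second derivative is bounded, and negative on $(0,\infty)$. Both $\tanh x$ and the function $\operatorname{erf}(\sqrt\pi x/2)$ of Ref. [7] qualify.

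The ESP holds for an input if $\sup_{x(0),x'(0)}\|x(t)-x'(t)\|\to0$. We denote by $\mathcal L_t[s]$ the Lipschitz constant of $x(0)\mapsto x(t)$ on $\mathbb R^N$, which is the supremum of the norm of the Jacobian. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. For instance, $\|W\|\le3$ w.h.p. Constants $c,C$ never depend on $N$. On $\mathbb R^N$ we use
$$\langle a,b\rangle=N^{-1}\sum_ia_ib_i,\qquad |a|=\langle a,a\rangle^{1/2}.$$

For $Y\sim\mathcal N(0,K)$, put $q(K)=E\phi(Y)^2$ and $d(K)=E\phi'(Y)^2$. The function $q$ increases, while $q(K)/K$ and $d(K)$ decrease. Gaussian integration by parts gives
$$\mathcal D(K):=Kd(K)-q(K)=K\,E\big(\phi'(Y)-\phi(Y)/Y\big)^2.\tag{2}$$
Writing out the density of $Y$ shows that $Kd(K)$ and $\mathcal D(K)$ are positive and increasing.

For $h,\kappa>0$, define $K_*>0$ and $\chi$ by
$$K_*=h+\kappa q(K_*),\qquad \chi=\kappa d(K_*).\tag{3}$$
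The solution is unique because $q(K)/K$ decreases. Under infinite amplification the relevant values are
$$h=pG^2,\qquad \kappa=(1-p)G^2,\qquad \lambda_\infty=\tfrac12\log\chi .$$
For the error function, these are the equations of Ref. [7].

Since $K_*$ increases with $p$, the exponent $\lambda_\infty$ is strictly decreasing in $p$, and it tends to $-\infty$ as $p\to1$. As $p\to0$, $K_*$ tends to the positive root $K_0$ of $K=G^2q(K)$, and $\chi\to1+\mathcal D(K_0)/q(K_0)>1$. Hence $\lambda_\infty$ has a unique zero $p_c\in(0,1)$.

## III. Derivation of worst-case mean-field inequalities

### A. Comparison with independent fields

Fix $m$ and $L$. A *configuration* is a list $\sigma=(a_k,y_k)_{k\le m}$ of pairs of vectors with $|a_k|,|y_k|\le L$. It is a *solution* if $y_k=Wa_k$ for every $k$.

Let $\mathbf Z$ and $\boldsymbol\Gamma$ be $N\times m$ standard Gaussian matrices, independent of each other and of $(W,u)$. With $Q=(\langle a_k,a_l\rangle)_{k,l}$, let $z_k$ be the $k$th column of $\mathbf ZQ^{1/2}$, and put
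$$w(a)=\max_{c\in\mathbb R^m,\ \|c\|=1}\langle\boldsymbol\Gamma c,a\rangle .$$
Ordinary mean-field theory replaces $Wa_k$ by $z_k$. The following lemma says that, in the worst case, it suffices to allow a correction of norm $w(a_k)$.

**Lemma 1.** *Let $W$ be Gaussian. Uniformly over nonempty deterministic sets $\mathcal S$ of configurations,*
$$E\inf_{\mathcal S}\sum_k\big(|y_k-z_k|-w(a_k)\big)_+\le E\inf_{\mathcal S}\sum_k|y_k-Wa_k|+o(1).$$

For $m=1$ this follows from Gordon's inequality [12], which Montanari and Zhou [13] used in a similar way. An asymptotic Gordon inequality for several columns was recently obtained in Ref. [14] by enforcing the Ghirlanda–Guerra identities [15]. There the Gram matrix of the dual variables is fixed, or is optimized outside the minimum. We need one constraint for each column, so we let that matrix adapt along the interpolation, in the spirit of Ref. [16]. We also use Mourrat's method of obtaining concentration at a maximizer [17]. The symmetry of overlap matrices is an idea of Panchenko [18], and our proof of it follows Talagrand's positivity argument [19].

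*Proof.* **Reduction.** Fix $\epsilon>0$. Both infima are $O(N^{-1/2})$-Lipschitz functions of standard Gaussian variables, so they concentrate. It therefore suffices to treat each piece of a partition of $\mathcal S$ into boundedly many pieces. Choose pieces on which $Q^{1/2}$ varies by at most $\epsilon$. By polar decomposition, the $a_k$ can be moved by at most $\epsilon$ to make $Q$ constant. After passing to an $\epsilon$-net, we may assume, with total error $O(\epsilon)$, that $Q$ is constant and $\#\mathcal S\le e^{C_\epsilon N}$.

**Interpolation.** Let $\tau\in[0,1]$, and let $P\succeq0$ be an $m\times m$ matrix with all $P_{kk}\le\tau$. Put
$$r_k=y_k-\sqrt{1-\tau}\,Wa_k-\sqrt\tau z_k,\qquad \nu_k=(\epsilon^2+|r_k|^2)^{1/2},\qquad \hat r_k=r_k/\nu_k .$$
Let $\gamma_k$ be the inner product of $a_k$ with the $k$th column of $\boldsymbol\Gamma P^{1/2}$, so that $\gamma_k\le w(a_k)$. Set
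$$\Lambda(x)=\epsilon\log(1+e^{x/\epsilon}),\qquad \beta=(C_\epsilon+1)/\epsilon,\qquad \pi_k=\beta\Lambda'(\nu_k-\gamma_k),$$
and define
$$f=\frac1N\log\sum_{\sigma\in\mathcal S}\exp N\Big[-\beta\sum_k\Lambda(\nu_k-\gamma_k)+\sum_j\theta_jO_j\Big],\qquad F(\tau,P,\theta)=Ef .$$

The finite list $(O_j)$ contains all $\pi_k$ and all $\langle\hat r_k,\hat r_l\rangle$. It also contains independent centered Gaussian processes on $\mathcal S$ with covariances $N^{-1}\operatorname{Re}(\mathcal K_{kl}^{\,n}\overline{\mathcal K}_{kl}^{\,n'})$, for $0\le n,n'\le n_1$, where
$$\mathcal K_{kl}(\sigma,\sigma')=N^{-1}\sum_i(a_{k,i}-\mathrm ia_{l,i})(a'_{k,i}+\mathrm ia'_{l,i}).$$
These kernels are positive semidefinite by the Schur product theorem, and they are constant on the diagonal. The degree $n_1$ is chosen below.

Let every coordinate of $\theta^0$ equal $N^{-1/16}$, and consider the continuous function
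$$\Psi(\tau)=\max_{P,\theta}\Big[F(\tau,P,\theta)-\tfrac12N^{1/8}\|\theta-\theta^0\|^2\Big].$$
Fix $\tau<1$ and work at a maximizer. All estimates below are uniform in $\tau$ and $\mathcal S$. Since $E\max_\sigma|O_j|\le C$, we have $\theta=\theta^0+O(N^{-1/8})$. We write $\mathbf E$ and $\mathbf P$ for averages over the disorder and over independent samples $\sigma^1,\sigma^2,\dots$ from the Gibbs measure.

**Concentration.** We have $\operatorname{Var}f\le C/N$ and $\mathbf EO_j=\partial_{\theta_j}F$. For $0<t\le1$, Jensen's inequality and maximality give
$$t\,\mathbf E|O_j-\mathbf EO_j|\le\frac{\log2}N+E\max_\pm\big[f(\theta_j\pm t)-f(\theta_j)\mp t\,\mathbf EO_j\big]\le\tfrac12N^{1/8}t^2+CN^{-1/2}.$$
Taking $t=N^{-5/16}$ yields
$$\mathbf E|O_j-\mathbf EO_j|\le CN^{-3/16}=o(\theta_j).\tag{4}$$

Suppose that $O_j$ is one of the Gaussian processes, with covariance $\mathcal C/N$. Let $\Phi$ be a deterministic function of $n$ samples with $|\Phi|\le1$. Integration by parts gives
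$$\mathbf E\,\Phi O_j(\sigma^1)=\theta_j\,\mathbf E\,\Phi\Big(\sum_{i\le n}\mathcal C^{1i}-n\,\mathcal C^{1,n+1}\Big).$$
Together with (4), this gives the Ghirlanda–Guerra identity
$$n\,\mathbf E\Phi\,\mathcal C^{1,n+1}=\mathbf E\Phi\ \mathbf E\,\mathcal C^{12}+\sum_{i=2}^n\mathbf E\Phi\,\mathcal C^{1i}+o(1).\tag{5}$$

**Symmetry of overlaps.** Write $Q^{12}_{kl}=\langle a_k^1,a_l^2\rangle$. Fix $k,l$ and put $\omega^{12}=\operatorname{Im}\mathcal K^{12}_{kl}=Q^{12}_{kl}-Q^{12}_{lk}$. Given $\delta>0$, we claim that $n_1$ can be chosen so that, for large $N$,
$$\nu:=\mathbf P(|\omega^{12}|\ge\delta)\le\delta.\tag{6}$$

First, there is $n_0=n_0(\delta,L)$ such that no $n_0$ configurations have pairwise $|\omega|\ge\delta/2$. Indeed, a large tournament contains a large transitive subtournament. Such a family would therefore contain $n$ configurations, with $n$ large, satisfying $\omega^{ij}\ge\delta/2$ for all $i<j$. Hilbert's inequality then gives
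$$\delta n(\log n-1)\le\Big|\sum_{i\ne j}\frac{\mathcal K_{kl}^{ij}}{j-i}\Big|\le2\pi L^2n,$$
which bounds $n$.

Next let $\delta_n=\delta(1+1/n)/2$, and let $\Phi_n$ be the indicator that $|\omega^{ij}|\ge\delta_n$ for all $i<j\le n$. Choose an even continuous function $\vartheta_n$ with values in $[0,1]$, equal to $1$ for $|\omega|\le\delta_{n+1}$ and to $0$ for $|\omega|\ge\delta_n$. Then
$$\Phi_{n+1}\ge\Phi_n\Big(1-\sum_{i\le n}\vartheta_n(\omega^{i,n+1})\Big),\qquad \mathbf E\vartheta_n(\omega^{12})\le1-\nu,$$
and $\Phi_n\vartheta_n(\omega^{ij})=0$ for distinct $i,j\le n$.

By linearity, (5) holds for even polynomials in $\omega$ of degree at most $n_1$. Choose $n_1$ so that these approximate $\vartheta_1,\dots,\vartheta_{n_0}$ uniformly to within $\delta'$ on the range of $\omega$. We obtain
$$\mathbf E\Phi_{n+1}\ge\nu\,\mathbf E\Phi_n-2n\delta'-o(1).$$
Since $\Phi_1=1$ and $\Phi_{n_0}=0$, it follows that $\nu^{n_0-1}\le n_0^2\delta'+o(1)$. A small $\delta'$ gives (6).

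**The derivative.** Put $R^{ij}_{kl}=\langle\hat r^i_k,\hat r^j_l\rangle$ and $\rho=\mathbf ER^{11}$. Since $\rho\succeq0$ and $\rho_{kk}\le1$, the path $(\tau+t,P+t\rho)$ is admissible.

Along this path, the covariance of $r_{k,i}(\sigma^1)$ and $r_{l,i}(\sigma^2)$ has derivative $(Q-Q^{12})_{kl}$, which vanishes when $\sigma^1=\sigma^2$. The covariance of $\gamma_k(\sigma^1)$ and $\gamma_l(\sigma^2)$ has derivative $\rho_{kl}Q^{12}_{kl}/N$. By Gaussian interpolation, the right derivative of $F$ is
$$\frac12\mathbf E\sum_{k,l}\Big[\rho_{kl}\big(Q_{kl}\pi_k^1\pi_l^1-Q^{12}_{kl}\pi_k^1\pi_l^2\big)-(Q-Q^{12})_{kl}\,\pi_k^1\pi_l^2R^{12}_{kl}\Big]+O(\|\theta\|+N^{-1}).$$
By (4), with $\bar\pi_k=\mathbf E\pi_k$, this equals
$$\frac12\mathbf E\sum_{k,l}\bar\pi_k\bar\pi_l\,(Q-Q^{12})_{kl}\Big(\frac{R^{11}+R^{22}}2-R^{12}\Big)_{kl}+o(1).$$

The symmetric parts of these two matrices are one half of the Gram matrices of $(a_k^1-a_k^2)_k$ and $(\hat r_k^1-\hat r_k^2)_k$. Their contribution is therefore nonnegative. By (6), the antisymmetric parts contribute at least $-C(m,L)\beta^2\delta$. For small $\delta$ and large $N$, the lower right Dini derivative of $\Psi$ is thus at least $-1$ everywhere. Hence $\Psi(1)\ge\Psi(0)-1$.

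Let $A$ and $B$ be the expectations on the left and right of the lemma. We have $\Psi(1)\le C_\epsilon-\beta A+o(1)$ and $\Psi(0)\ge-\beta(B+2m\epsilon)-o(1)$. Therefore $A\le B+(2m+1)\epsilon+o(1)$, and $\epsilon$ was arbitrary. ∎

### B. Sparse and non-Gaussian weights

Tangent vectors may be localized, and the image of a localized vector need not be Gaussian. As in Ref. [20], we separate the large coordinates before applying Lindeberg's replacement method [21]. A set $S$ of neurons is *small* if $\#S\le N/\log N$. We write $a^S$ for $a$ with its coordinates outside $S$ set to zero.

**Lemma 2.** *There are events $\Omega_N$ of probability tending to one on which $\|W\|\le3$ and the following holds, uniformly over small $S$ and over $f,f'$ supported in $S$ with $|f|,|f'|\le1$. On each of the two populations, the empirical law of the rows of*
$$(u,\ \mathbf Z,\ \boldsymbol\Gamma,\ Wf,\ W^{\top}f')$$
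*is within $o(1)$, in quadratic Wasserstein distance, of the product of the five row laws, these laws being computed with $f,f'$ held fixed.*

*Proof.* There are $e^{o(N)}$ small sets, and each has nets of fixed mesh for $f,f'$ with $e^{o(N)}$ points. Sub-Gaussian tail bounds and a union bound show that all $S\times S$ blocks of $W$ have norm $o(1)$. The same holds for the restrictions to $S$ of the Gaussian columns. Rows in $S$ may therefore be ignored.

Within each population, the remaining rows are i.i.d. and uniformly sub-Gaussian, and their five blocks are independent. By Bernstein's inequality, a fixed deviation of a bounded Lipschitz test function, or of the second moment, has probability at most $e^{-cN}$. A union bound completes the proof. ∎

In particular, on $\Omega_N$ all these columns have norm $o(1)$ on every set of $o(N)$ neurons.

Given $\sigma$ and a small set $S$, we now compute $z_k$ from the Gram matrix of the vectors $a_k^{S^c}$, and put
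$$\zeta_k=z_k+Wa_k^S,\qquad \eta_k=y_k-\zeta_k,$$
$$\Delta(\sigma,S)=\sum_k\Big[\big(|\eta_k^{S^c}|-w(a_k)\big)_++|(y_k-Wa_k)^S|\Big].$$

**Lemma 3.** *Let $\mathcal S_N$ be a set of configurations depending only on $u$. Suppose that, for some $c>0$ and all large $N$, we have $\Delta(\sigma,S)\ge c$ on $\Omega_N$ for all $\sigma\in\mathcal S_N$ and all small $S$. Then w.h.p. $\mathcal S_N$ contains no solution.*

*Proof.* The event $\mathcal W=\{\Pr(\Omega_N\mid W,u)\ge1/2\}$ has probability tending to one, and it implies $\|W\|\le3$.

Let $\mathcal S_S$ consist of those $\sigma\in\mathcal S_N$ whose entries outside $S$ are bounded by $\log N$ and which satisfy $(y_k-Wa_k)^S=0$ for all $k$. For large $N$, every solution belongs to $\mathcal S_S$ for some small $S$.

Fix $S$. Condition on $u$ and on the rows and columns of $W$ indexed by $S$, with values compatible with $\mathcal W$. This determines $\mathcal S_S$, which we may assume to be nonempty. Define
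$$|r|_*=\max\{\langle v,r\rangle:|v|\le1,\ \|v\|_\infty\le N^{1/10}\},\qquad X=\inf_{\mathcal S_S}\sum_k|(y_k-Wa_k)^{S^c}|_* .$$

Approximate the infimum and the maxima by nested log-sum-exp functions over nets with $e^{CN}$ points, at inverse temperature $\beta N$. The expected error is arbitrarily small for a fine mesh and a large constant $\beta$. The third derivative of the approximation with respect to $\sqrt NW_{ij}$, for $i,j\notin S$, is
$$O\big(N^{-1}(N^{-2/5}\log N)^3\big)=o(N^{-2}).$$
Replacing these entries one at a time by those of an independent Gaussian matrix $W'$ therefore changes the conditional mean of $X$ by $o(1)$.

Let $n=\lceil N^{4/5}\rceil$. The quantity $|r|_*$ is at least the norm of $r$ with its $n$ largest coordinates deleted. To see this, clip $r$ at its $n$th largest absolute value and use the normalized result as $v$.

Now apply Lemma 1 to the configurations $(a_k^{S^c},y_k')$ obtained from $\mathcal S_S$ as follows: $|y'_k|\le7L$, and $y_k'=y_k-Wa_k^S$ outside $S\cup S_k$ for some set $S_k$ of at most $n$ neurons. When $\|W'\|\le3$, we may take $y'_k=W'a_k^{S^c}$ on $S\cup S_k$. The conditional mean of $X$ is therefore at least
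$$E_{\mathbf Z,\boldsymbol\Gamma}\inf_{\mathcal S_S,\,(S_k)}\sum_k\Big(|\eta_k^{(S\cup S_k)^c}|-w(a_k^{S^c})\Big)_+-o(1).$$

On $\Omega_N$ we have $w(a_k^S)=o(1)$. We also have $|\eta_k^{S_k\setminus S}|=o(1)$, because $y_k$ is bounded by $\log N$ outside $S$. Hence the conditional mean of $X$ is at least $c/3$ on $\mathcal W$.

Finally, $X$ is an $O(N^{-1/2})$-Lipschitz function of the normal variables that generate $W$. Thus $\Pr(X=0,\mathcal W)\le e^{-c'N}$, and we sum over the $e^{o(N)}$ small sets. ∎

We record what $\Delta\to0$ implies on $\Omega_N$. Since $|\zeta_k^S|\to0$,
$$|\eta_k^{S^c}|\le w(a_k)+o(1),\qquad |\eta_k|\le\hat w(a_k)+o(1),\tag{7}$$
where
$$\hat w(a)=\big(w(a)^2+|(Wa)^S|^2\big)^{1/2}=\max_{\|c\|^2+|f|^2=1,\ f=f^S}\langle\boldsymbol\Gamma c+W^\top f,\,a\rangle .\tag{8}$$

### C. Single-neuron inequalities

A displacement of the recurrent field can do two things. It can create a displacement at the next step, and it can lower the variance of the field, which makes the neurons more sensitive. The following geometric inequality controls the trade-off between these effects. Its proof uses the normal coordinates of Hotelling's tube formula [22]. We write $\mathsf n$ and $\mathsf N$ for the standard normal density and distribution function.

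**Lemma 4.** *Let $f(x)=c_1\phi(c_2x)$ with $c_1,c_2>0$, and let $\operatorname{dist}$ denote the distance from a point of the plane to the graph of $f$. For independent standard normal $Z,\Gamma$ and every $\varrho\ge1$,*
$$E\operatorname{dist}(\varrho Z,\Gamma)^2\ge1-E\big[f'(Z)^2-f(Z)^2\big].$$

*Proof.* We first reduce to $\varrho=1$. For $r>0$, the set $\{z:\operatorname{dist}(y,z)\le r\}$ is the interval $[-F(-y),F(y)]$, where
$$F(y)=\max_{|\eta|\le r}\big[f(y+\eta)+\sqrt{r^2-\eta^2}\big].$$
The function $F$ is Lipschitz and increasing. Every maximizer lies in $(0,r)$, and $F'(y)=\eta/\sqrt{r^2-\eta^2}$ wherever the derivative exists.

For $y>0$, the function $f(\eta-y)-f(\eta+y)$ is strictly increasing in $\eta>0$. A maximizer at $-y$ is therefore at least as large as one at $y$, so $F'(-y)\ge F'(y)$. We also have $F(y)\ge|F(-y)|$. The Gaussian measure of the interval thus has derivative
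$$\mathsf n(F(y))F'(y)-\mathsf n(F(-y))F'(-y)\le0.$$
Hence $E\operatorname{dist}(y,\Gamma)^2$ is nondecreasing in $|y|$, and we may take $\varrho=1$.

Parametrize the graph by arc length $\ell$ from the origin. Let $\mathbf c$ be the position, $\mathbf n$ the upward unit normal, and $k$ the signed curvature. The tangential and normal components of $\mathbf c=(x,f(x))$ are
$$A=\frac{x+ff'}{\sqrt{1+f'^2}},\qquad B=\frac{f-xf'}{\sqrt{1+f'^2}},$$
and they satisfy $\dot A=1+kB$ and $\dot B=-kA$. For $x>0$, concavity gives $f\ge xf'$ and $k\le0$. Therefore
$$A\ge x,\qquad 0\le B\le f-xf',\qquad \dot B\ge0.\tag{9}$$

For almost every point of the plane, the squared distance to $\mathbf c(\ell)$ has finitely many critical points, all nondegenerate, by Sard's theorem. They alternate between minima and maxima, beginning and ending with a minimum. Pair each maximum with the adjacent minimum on the side away from a global minimum. This shows that the sum of the minimum values minus the sum of the maximum values is at most $\operatorname{dist}^2$.

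Critical points correspond to representations of the point as $\mathbf c+t\mathbf n$. The type of a critical point is the sign of $1-kt$, which is also the Jacobian of these coordinates. The area formula gives
$$E\operatorname{dist}^2\ge\iint t^2(1-kt)\,\mathsf n(A)\,\mathsf n(B+t)\,dt\,d\ell=\int\mathsf n(A)\big[(1+B^2)\dot A+2kB\big]d\ell .$$

Put $\Xi(x)=\mathsf n(x)/x-(1-\mathsf N(x))$, so that $\Xi'(x)=-\mathsf n(x)/x^2$. We use symmetry, the identity $2kB=-2B\dot B/A$, and one integration by parts. The right side becomes
$$1-2\int_{x>0}\Xi(A)\,d(B^2).$$
By (9),
$$2\int_{x>0}\Xi(A)\,d(B^2)\le2\int_{x>0}\Xi(x)\,d(B^2)=2\int_0^\infty\frac{B^2}{x^2}\,\mathsf n(x)\,dx\le E\big(f'(Z)-f(Z)/Z\big)^2 .$$
The boundary terms vanish because $B$ is bounded and $B=O(x^2)$ at zero. The last expectation equals $E[f'^2-f^2]$, as in (2). ∎

**Lemma 5.** *Let $Y\sim\mathcal N(0,K)$ and $\Gamma\sim\mathcal N(0,1)$ be independent, with $K>0$. Let $X$ be any random variable with $E(X-Y)^2\le e^2$. Then, for $0<K'\le K$,*
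$$\big(E\Gamma\phi(X)\big)^2\le d(K)\,e^2,\tag{10}$$
$$K'\big(E\Gamma\phi(X)\big)^2\le e^2\big(E\phi(X)^2+\mathcal D(K')\big).\tag{11}$$

*Proof.* Changing the sign of $\Gamma$ if necessary, assume $E\Gamma\phi(X)\ge0$. For $\tau>0$ we have the pointwise bound
$$\Gamma\big(\phi(X)-\phi(Y)\big)-\frac{(X-Y)^2}{2\tau}\le\int_0^\infty\Big(|\Gamma|\,\phi'(Y+\eta\operatorname{sgn}\Gamma)-\frac\eta\tau\Big)_+d\eta .$$
The function $y\mapsto(|\Gamma|\phi'(y)-\eta/\tau)_+$ is even and nonincreasing in $|y|$. Removing the shift can therefore only increase its expectation over $Y$. Integrating over $\eta$ gives
$$E\Gamma\phi(X)\le\frac{e^2}{2\tau}+\frac{\tau d(K)}2,$$
and optimizing over $\tau$ proves (10).

For (11), apply Lemma 4 to $f(x)=\phi(\sqrt{K'}x)/\tau$. The point $(X/\sqrt{K'},\phi(X)/\tau)$ lies on its graph. Comparing this point with $(Y/\sqrt{K'},\Gamma)$ gives
$$e^2/K'+E\big(\Gamma-\phi(X)/\tau\big)^2\ge1-\mathcal D(K')/\tau^2 .$$
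Multiply by $\tau^2$ and optimize over $\tau$. ∎

These two inequalities yield the Lyapunov function.

**Lemma 6.** *Suppose that $\chi<1$ in (3). Let $(K_t,e_t)_{1\le t\le T}$ be nonnegative numbers. Assume that for each $t<T$ there are random variables $X,Y,\Gamma$, with $Y\sim\mathcal N(0,K_t)$ independent of $\Gamma\sim\mathcal N(0,1)$, such that*
$$E(X-Y)^2\le e_t^2,\qquad K_{t+1}\ge h+\kappa E\phi(X)^2,\qquad e_{t+1}^2\le\kappa\big(E\Gamma\phi(X)\big)^2.\tag{12}$$
*Then $e_t+(K_*-K_t)_+\le C\exp(-ct)$ for $t\ge2$, where $c,C>0$ depend only on $h,\kappa,\phi$.*

*Proof.* For $t\ge2$ we have $K_t\ge h$ and $e_t^2\le\kappa$. Put
$$\bar K_t=\min(K_t,K_*),\qquad V_t=e_t^2/\bar K_t .$$
We show that $V_{t+1}\le\chi V_t$.

If $K_{t+1}\ge K_*$, then (10) and the monotonicity of $d(K)$ and $Kd(K)$ give
$$\bar K_te_{t+1}^2\le\kappa\bar K_td(\bar K_t)e_t^2\le\chi K_*e_t^2 .$$

If $K_{t+1}<K_*$, use (11) with $K'=\bar K_t$. By (2) and (3),
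$$\kappa\mathcal D(\bar K_t)\le\kappa\mathcal D(K_*)=h-(1-\chi)K_* .$$
Therefore
$$\bar K_te_{t+1}^2\le e_t^2\big(K_{t+1}-(1-\chi)K_*\big)\le\chi K_{t+1}e_t^2 .$$

In both cases $V_{t+1}\le\chi V_t$, so $e_t^2\le(\kappa K_*/h)\chi^{t-2}$.

Finally, $K_{t+1}\ge h+\kappa q(K_t)-2\kappa e_t$, and $q(K_t)\ge q(K_*)\bar K_t/K_*$. It follows that
$$(K_*-K_{t+1})_+\le(1-h/K_*)(K_*-K_t)_++2\kappa e_t,$$
which completes the proof. ∎

## IV. Global contraction under large inputs

We can now state the main result.

**Theorem 1.** *Consider the network (1).*

*(a) Let $p>p_c$ and $\epsilon>0$. There are constants $s_0$ and $C$, independent of $N$, such that w.h.p. the following holds. For every input sequence, every pair of initial states, and every $t\ge0$,*
$$\|x(t)-x'(t)\|\le C\exp\big[(\lambda_\infty+\epsilon)t+C\,n(t)\big]\,\|x(0)-x'(0)\|,\tag{13}$$
*where $n(t)$ is the number of times $t'<t$ with $|s(t')|<s_0$.*

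*(b) For any $p$ and any fixed $T\ge1$, w.h.p. $\mathcal L_T[s]\ge e^{\lambda_\infty T}$ for every input sequence.*

*(c) Let $p<p_c$, let $W$ be Gaussian, and fix a constant input $s\ne0$. Then w.h.p. every equilibrium is linearly unstable, and the ESP fails.*

In (a) and (b), the inputs and initial states may depend on the weights. Part (b) shows that no rate below $\lambda_\infty$ is possible in (13) with $C$ independent of $N$. In particular, for $p<p_c$ no input gives exponential contraction with constants independent of $N$.

### A. Proof of the contraction bound

Fix $T$. A *formal orbit* consists of inputs $s(0),\dots,s(T-1)$, vectors $a_0\in[-1,1]^N$ and $b_0$ with $|b_0|\le1$, and vectors $y_t,y_t'$ for $1\le t\le T$. From these we define, coordinatewise,
$$x_t=Gy_t+u\,s(t-1),\qquad v_t=Gy'_t,\qquad a_t=\phi(x_t),\qquad b_t=\phi'(x_t)v_t .$$
We regard the pairs $(a_{t-1},y_t)$ and $(b_{t-1},y'_t)$ as a configuration with $m=2T$, and we impose the norm bound $L=3(3G)^T$. The set of formal orbits depends only on $u$. When $\|W\|\le3$, every true trajectory with a unit initial tangent vector gives a formal orbit that is a solution.

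Consider a sequence with $N\to\infty$, consisting of realizations in $\Omega_N$, small sets $S$, and formal orbits such that $\Delta\to0$ and $\min_t|s(t)|\to\infty$. We claim that
$$\limsup|v_T|\le C_\epsilon\,e^{(\lambda_\infty+\epsilon/2)T},\tag{14}$$
with $C_\epsilon$ independent of $T$ and of the sequence. We pass freely to subsequences along which norms, coefficients, and joint empirical laws converge.

**The trajectory.** On the driven neurons, for $t\ge1$, we have $a_t=\pm\operatorname{sgn}u+o(1)$ and $\phi'(x_t)=o(1)$ in norm. By Lemma 2, these neurons contribute $p+o(1)$ to $|a_t|^2$ and $o(1)$ to $w(a_t)$. Put
$$K_t=\lim G^2|a_{t-1}|^2,\qquad e_t=\lim G\,w(a_{t-1})/\sqrt{1-p}.$$

On the undriven neurons, let $(X,Y,\Gamma)$ have the limiting joint law of three vectors: $x_t$, the field $G\zeta$ attached to $a_{t-1}$, and the vector $\boldsymbol\Gamma c$ attaining $w(a_t)$. Since $a_{t-1}$ is bounded, $|a_{t-1}^S|\to0$. Thus $Y\sim\mathcal N(0,K_t)$, and $\Gamma$ is an independent standard normal variable.

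Fatou's lemma and (7) give $E(X-Y)^2\le e_t^2$. The other two relations in (12) hold with equality. By Lemma 6, $e_t$ and $(K_*-K_t)_+$ decay exponentially, with constants independent of $T$.

**The tangent vector.** Put $B_t=\lim|b_t|$ and $U_t=\lim\hat w(b_t)$. By (7), $v_t=G(\zeta+\eta)$, where $\zeta$ is now the field attached to $b_{t-1}$ and $\limsup|\eta|\le U_{t-1}$. Let $\gamma=\boldsymbol\Gamma c+W^\top f$ attain $\hat w(b_t)$ in (8).

By Lemma 2, the squared coordinates of $\zeta$ and $\gamma$ are uniformly integrable, and their limits have the following properties.

- The variable $\zeta$ has variance $B_{t-1}^2$. It is a multiple of $Y$ plus a centered variable independent of $Y$.
- The variable $\gamma$ is centered, has variance one, and is independent of $(Y,\zeta)$.
- Each has $L^4$ norm at most $C$ times its $L^2$ norm.

Since $\phi'(Y)^2$ decreases with $Y^2$, we have $E\phi'(Y)^2Y^2\le d(K_t)K_t$. Consequently,
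$$E\phi'(Y)^2\zeta^2\le d(K_t)B_{t-1}^2,\qquad E\phi'(Y)^2\gamma^2=d(K_t),\qquad E\gamma\phi'(Y)\zeta=0.$$

We also have $\|\phi'(X)-\phi'(Y)\|_{L^4}\le C\sqrt{e_t}$. Put $\delta_t=C\sqrt{e_t}$, with $C$ large enough, and $\mu_t=\sqrt{\kappa d(K_t)}+\delta_t$. The driven neurons contribute nothing to the following limits, by uniform integrability. Hölder's inequality therefore gives
$$\lim G|\phi'(x_t)\zeta|\le\mu_tB_{t-1},\qquad \lim G|\phi'(x_t)\gamma|\le\mu_t,\qquad \lim G\langle\gamma,\phi'(x_t)\zeta\rangle\le\delta_tB_{t-1}.$$
Since $b_t=G\phi'(x_t)(\zeta+\eta)$, we conclude that
$$B_t\le\mu_tB_{t-1}+GU_{t-1},\qquad U_t\le\delta_tB_{t-1}+\mu_tU_{t-1}.$$

For any $M\ge1$, the quantity $B_t+MU_t$ thus grows at step $t$ by a factor of at most $\mu_t+M\delta_t+G/M$. Choose $M$ so that $\sqrt\chi+G/M<e^{\lambda_\infty+\epsilon/2}$. The factors are bounded, and by Lemma 6 they are at most $e^{\lambda_\infty+\epsilon/2}$ after a bounded number of steps. Finally, $B_0\le1$, $U_0\le4$, and $\limsup|v_T|\le G(B_{T-1}+U_{T-1})$. This proves (14).

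**Conclusion.** Choose $T$ with $C_\epsilon<e^{\epsilon T/2}$. Let $\mathcal S_N$ be the set of formal orbits with $\min_t|s(t)|\ge s_0$ and $|v_T|\ge e^{(\lambda_\infty+\epsilon)T}$.

For some finite $s_0$, this set satisfies the hypothesis of Lemma 3. Otherwise, taking $s_0=j$ and $c=1/j$ for $j=1,2,\dots$ would produce a sequence contradicting (14). Hence, w.h.p., $\mathcal L_T[s]\le e^{(\lambda_\infty+\epsilon)T}$ for all inputs with $\min_t|s(t)|\ge s_0$.

Divide an arbitrary time interval into blocks of length $T$. At most $n(t)+1$ blocks are incomplete or contain a weak input, and each of them has Lipschitz constant at most $(3G)^T$. Multiplying over the blocks gives (13). ∎

### B. Proof that the rate is optimal

Consider formal orbits with arbitrary inputs, $a_0=0$, and $b_0=(1,\dots,1)$. These correspond to $x(0)=0$. Take a sequence in $\Omega_N$ with $\Delta\to0$, along which each $s(t)$ converges in $[-\infty,\infty]$. We show by induction that
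$$w(a_t),\ \hat w(b_t),\ |b_t^S|,\ \langle a_t,b_t\rangle\to0,\qquad K_{t+1}\le K_*,\qquad B_t^2\ge\chi^t .$$
For $t=0$ this follows from Lemma 2.

Suppose it holds at $t-1$. By (7), $Gy_t$ and $y'_t$ converge to independent Gaussians $Y$ and $\zeta$, of variances $K_t$ and $B_{t-1}^2$, and the second moment of $y_t'$ converges as well. These variables and $u$ are independent of the limit of any test vector in (8).

In the limit, $a_t$ is a bounded function of $(Y,u)$, and $b_t$ is $\zeta$ times a bounded function of $(Y,u)$. This gives the four vanishing limits. Using $\phi^2\le1$ and $\phi'^2\ge0$ on the driven neurons, we also obtain
$$K_{t+1}\le h+\kappa q(K_t)\le K_*,\qquad B_t^2\ge\kappa d(K_t)B_{t-1}^2\ge\chi B_{t-1}^2 .$$

Thus $\lim|v_T|^2\ge G^2\chi^{T-1}>\chi^T$. Lemma 3 now applies to the set of such formal orbits with $|v_T|^2\le\chi^T$, and proves (b). ∎

### C. Proof of instability below the threshold

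We count equilibria by the Kac–Rice method [23], which Wainrib and Touboul [24] applied to random RNNs. Put
$$K(x)=G^2|\phi(x)|^2,\qquad D=\operatorname{diag}\phi'(x),\qquad M=I-JD.$$
Call an equilibrium *stable* if every eigenvalue of $JD$ has modulus at most one. If $\|W\|\le3$, an equilibrium satisfies $|\phi(us)|\le(1+3G)|\phi(x)|$. Hence w.h.p. all equilibria have $K(x)>K_{\min}$, for some constant $K_{\min}>0$.

**Stable equilibria have small determinants.** For fixed $k$ and a deterministic diagonal matrix $0\preceq D\preceq I$, Wick's formula gives
$$0\le E\operatorname{Tr}(WD)^k\le E\operatorname{Tr}W^k=O(1).$$
On $\{\|W\|\le3\}$, the normalized trace is $O(1/N)$-Lipschitz in the standard Gaussian entries, so fixed deviations on this event have probability at most $e^{-cN^2}$. A net of $e^{CN}$ diagonal matrices shows that $\sup_D|\operatorname{Tr}(JD)^k|/N\to0$ in probability.

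For $|z|\le1$ and $0<r<1$ we have $|1-z|\le r^{-1/2}|1-rz|$. At a stable equilibrium, therefore,
$$\log|\det M|\le\frac N2\log\frac1r+\sum_{k\ge1}\frac{r^k}k|\operatorname{Tr}(JD)^k|,$$
and every trace has modulus at most $N$. Take $r$ close to one and truncate the sum. For each $\epsilon>0$, w.h.p. all stable equilibria then have $|\det M|\le e^{\epsilon N}$.

Let $\varrho(x)$ be the density of $J\phi(x)+us$ at $x$, and let $E_x$ denote expectation given that $x$ is an equilibrium. By the Kac–Rice formula [23, Ch. 6], it suffices to show that, for some $\epsilon>0$,
$$\int_{K(x)>K_{\min}}\varrho(x)\,E_x\big[\,|\det M|\,;\ |\det M|\le e^{\epsilon N},\ \|W\|\le3\big]\,dx\to0.\tag{15}$$

**Typical points.** Divide the domain into $O(N)$ shells $K-1/N<K(x)\le K$. On each shell, $\varrho$ is at most $C$ times the centered product Gaussian density with variance $K+s^2$ on driven neurons and $K$ on undriven ones. In particular, $\varrho$ has total mass $O(N)$.

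Apply Hoeffding's inequality under this product law. Outside an event of probability $e^{-cN}$, the undriven averages of the bounded functions $\phi^2$, $\phi'^2$, $x\phi\phi'$ and $(x\phi')^2$ are within $\delta$ of their means. A point of the shell with this property has $K\le h+\kappa q(K)+C\delta$, and so $K\le K_*+C\delta$.

Now $\chi>1$, and the functions $x\phi'(x)$ and $\phi(x)$ are not proportional. For small $\delta$, such a point therefore satisfies
$$G^2|\phi'(x)|^2\ge1+c_0,\qquad \min_\theta\big|(x\phi'(x)-\theta\phi(x))^{\mathrm{undriven}}\big|\ge c_0,\tag{16}$$
with a constant $c_0>0$. Points violating (16) contribute at most $CNe^{(\epsilon-c)N}$ to (15).

**Small determinants are unlikely at typical points.** Fix $x$ satisfying (16), and condition also on $u$. Then $y=J\phi(x)=x-us$ is fixed, and we may assume $|y|\le3G$. On the orthogonal complement of $\phi(x)$, the matrix $J$ retains its original law.

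Write $Dv=\theta(v)\phi(x)+(Dv)^\perp$, and let $\mathsf n_\sigma$ be the density of $\mathcal N(0,\sigma^2I_N)$. If $|\det M|\ge e^{-N}$ and $\|W\|\le3$, then $\|M^{-1}\|\le e^{CN}$. After enlarging $C$, a change of variables gives
$$\tfrac12|\det M|^{-1}\le\mathcal Z:=\int_{|v|\le e^{CN}}\mathsf n_1(Mv)\,dv .$$
The conditional mean of $\mathcal Z$ is
$$E\mathcal Z=\int_{|v|\le e^{CN}}\mathsf n_{\sigma(v)}\big(v-\theta(v)y\big)\,dv,\qquad \sigma(v)^2=1+G^2|(Dv)^\perp|^2 .$$

Put $\sigma_l=(1+1/N)^l$, and cover the domain by the cells
$$\sigma_{l-2}\le\sigma(v)<\sigma_{l-1},\qquad |\theta(v)-j\sigma_l/N|\le\sigma_l/N,$$
with $2\le l\le CN^2$ and $j\in\mathbb Z$. On one cell, completing the square bounds the integrand by $C\,\mathsf n_{\sigma_l}(v-j\sigma_ly/N)$. The cell therefore contributes at most
$$C\Pr\big(G\,|(D(jy/N+\mathbf g))^\perp|\le1\big),\qquad \mathbf g\sim\mathcal N(0,I_N).$$

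By (16), the quantity compared with $1$ has mean square at least $1+c_0+c_0^2j^2/N^2-o(1)$. It is $G/\sqrt N$-Lipschitz in $\mathbf g$, so the probability is at most $\exp[-cN(1+j^2/N^2)]$. Summing over the cells gives $E\mathcal Z\le e^{-c'N}$.

On the range $e^{-N}\le|\det M|\le e^{\epsilon N}$ we have $|\det M|\le2e^{2\epsilon N}\mathcal Z$. The expectation in (15) is thus at most $e^{-N}+2e^{(2\epsilon-c')N}$. The constants $c,c'$ do not depend on $\epsilon$, so (15) follows for small $\epsilon$.

An equilibrium exists by Brouwer's theorem. If the ESP held, it would attract all states uniformly and hence be Lyapunov stable. This is impossible when its Jacobian has an eigenvalue outside the unit circle. ∎

## V. Echo state property of driven reservoirs

Theorem 1 gives an explicit condition on a signal under which amplification makes the reservoir reliable.

**Corollary 2.** *Let $p>p_c$ and $0<\epsilon<|\lambda_\infty|$. Suppose that*
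$$\lim_{\delta\to0}\ \limsup_{t\to\infty}\ \frac1t\,\#\{t'<t:|s(t')|<\delta\}=0 .$$
*There is $\xi_0$, independent of $N$, such that w.h.p. the network has the ESP for every amplified input $\xi s$ with $\xi\ge\xi_0$. Moreover, the MCLE of every trajectory is at most $\lambda_\infty+\epsilon$.*

*Proof.* Apply (13) with $\epsilon/2$. For large $\xi$, we have $\limsup_t Cn(t)/t\le\epsilon/2$. The convergence is uniform in the initial states because $|x(1)-x'(1)|\le6G$. ∎

By the ergodic theorem, the condition holds almost surely for every stationary ergodic signal with $\Pr(s(0)=0)=0$. This includes the Gaussian white noise used in Ref. [7]. The bound (13) also tolerates a small positive density of exact zeros.

When all neurons are driven, the same argument gives a criterion at finite amplitude.

**Theorem 3.** *Let $p=1$ and $0<s_0\le s_1<\infty$. Define $\chi$ by (3) with $h=s_0^2$ and $\kappa=G^2$. If $\chi<1$, then for every $\epsilon>0$ the bound (13) holds w.h.p., with $\tfrac12\log\chi$ in place of $\lambda_\infty$ and with $n(t)$ counting the times at which $|s|\notin[s_0,s_1]$.*

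*Proof.* Repeat Sec. IV A for inputs with $s_0\le|s(t)|\le s_1$, taking empirical laws over all neurons. Let $Y$ be the limit of $G\zeta+u\,s(t-1)$, and set
$$K_t=\lim\big(G^2|a_{t-1}|^2+s(t-1)^2\big),\qquad e_t=\lim G\,w(a_{t-1}).$$
By Lemma 2, $Y$ is Gaussian with variance $K_t$ and has the same independence properties as before. The relations (12) hold because $s(t)^2\ge h$. The rest of the proof is unchanged. ∎

Here $\tfrac12\log\chi$ is the mean-field MCLE for constant input $s_0$. The criterion does not require the input to saturate the neurons.

## VI. Discussion

We have shown that the critical partiality of Takasu and Aoyagi is a threshold for the global dynamics. Above $p_c$, a strongly driven network has no second attractor, no unstable response and no chaotic saddle. The time needed to reduce any separation by a given factor is bounded independently of $N$.

The threshold depends on the weight distribution only through $G$. This proves the dependence on $\alpha g^2$ found in Ref. [7] and extends it to all the distributions of Sec. II.

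Three limitations remain. First, the constants $s_0$ and $C$ come from compactness arguments, and we have not located the transition at finite amplitude for $0<p<1$. Second, below $p_c$ we have proved finite-time expansion for every input, but failure of the ESP at fixed $N$ only for Gaussian weights and constant inputs. We make no claim there about the sign of the infinite-time MCLE. Third, our concentration arguments do not cover heavy-tailed weights or networks of bounded degree.
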